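# Compressive Detection of Random Subspace Signals in Unknown Subspace Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a Gaussian subspace signal from $M$ fixed linear measurements per snapshot. The noise is white and Gaussian with unknown variance, and an interferer of arbitrary power occupies an unknown subspace of dimension at most $J$. The interferer may be oblivious, may know the signal, or may know both signal and noise. For measurement matrices with orthonormal rows, we show that these three interferers in effect remove the $a$ strongest and the $b$ weakest modes of the signal, with $(a,b)=(J,J)$, $(2J,J)$ and $(2J,2J)$, respectively. Reliable detection is possible if and only if $M$ is at least $2J+2$, $3J+2$ or $4J+2$, respectively, and the remaining modes are not all equally strong. We propose a detector based on trimmed sample eigenvalues. With the best division of the devices, it attains the optimal trade-off between the worst-case error exponents over all such matrices and all detectors. For oblivious interference and a fixed number of snapshots, we also find the optimal high-SNR decay of the miss probability, provided that the signal dimension, its codimension and the number of snapshots all exceed $J$. Finally, we determine how many devices are needed when the noise variance is known, or when devices with independent noise may be duplicated.

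## I. Introduction

Compressive detection decides whether a signal is present from a few linear measurements, without reconstructing it. A random zero-mean signal shows itself only through a change of covariance, and an unknown noise level can imitate such a change. Razavi, Valkama and Cabric [1] overcome this by dividing the measurement devices into two groups. A *max-energy sampler* measures the strongest modes of the signal, a *min-energy sampler* measures the weakest, and the detector compares their energies. One device in each group is enough. Interference is removed in [1, Sec. III-D] by a projection, which requires its subspace to be known.

In this paper we ask what happens when only a bound $J$ on the dimension of that subspace is known. The interferer then has two attacks. When the signal is absent, it can imitate the signal in the max-energy sampler. When the signal is present, it can fill the min-energy sampler, so that the signal looks like stronger white noise. The second attack exists only because the noise variance is unknown. How many devices are needed to withstand both, and what performance remains?

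For fixed designs with orthonormal rows, we show that the optimal error exponents are those of an interference-free problem with fewer devices and with both ends of the signal spectrum deleted. The number of deleted modes depends on what the interferer knows. If too few devices or modes remain, no detector is better than guessing, at any signal-to-noise ratio (SNR) and with any number of snapshots. Otherwise the two samplers of [1] remain optimal, but their energies must be replaced by trimmed eigenvalues.

**Related work:** Known subspace interference is treated in [2] and, for compressive measurements, in [3]. Detectors for unknown low-rank interference have been derived from low-rank approximation [4] and from generalized likelihood ratios [5]. These works take the observations as given. To our knowledge, the minimum number of devices, the optimal design and the worst-case exponents under such interference have not been determined. Without interference, the optimality of extreme eigenvectors for divergence criteria goes back to [6].

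We borrow several classical ideas. Estimating the noise from trailing eigenvalues is standard [7]. Our converse uses least favorable pairs, as in [8], and a least favorable noise variance, as in [9]. The statistic follows Hoeffding's principle [10]. Proposition 3 is of a known type [11], [12], and the rank-one identity in Proposition 4 is a special case of [13]. A dependence on the adversary's knowledge similar to ours occurs in network error correction [14].

**Notations and Mathematical Preliminaries:** All quantities are real. We write $\ell_i(\mathbf A)$ for the $i$-th largest eigenvalue of $\mathbf A\mathbf A^T$, and set it to zero when $i$ exceeds the number of rows. A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries. We put
$$d(x)=\tfrac12(x-1-\log x),$$
so that $d(\nu/\lambda)$ is the Kullback–Leibler divergence of $\mathcal N(0,\nu)$ from $\mathcal N(0,\lambda)$. We use Weyl's inequality
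$$\operatorname{rank}(\mathbf A-\mathbf B)\le J\ \Longrightarrow\ \ell_{J+i}(\mathbf A)\le \ell_i(\mathbf B). \tag{1}$$
For a standard $m\times m'$ matrix with $m\le m'$, the ordered eigenvalues $\ell_i$ have density proportional to [15]
$$\prod_i \ell_i^{(m'-m-1)/2}e^{-\ell_i/2}\prod_{i<j}(\ell_i-\ell_j). \tag{2}$$

**Paper Organization:** Section II describes the model. Section III introduces the detector and proves its optimality. Section IV treats duplicated devices and known noise variance. Section V gives a numerical example, and Section VI concludes.

## II. System Model

The signal matrix $\mathbf H\in\mathbb R^{N\times K}$ is known and has rank $K$. Let $\rho_1^2\ge\dots\ge\rho_N^2$ be the eigenvalues of $\mathbf H\mathbf H^T$, with orthonormal eigenvectors $\mathbf u_i$. The measurement matrix $\boldsymbol\Phi\in\mathbb R^{M\times N}$ has unit-norm rows and is the same for all $n$ snapshots. This is the model of [1], with $n=N_b$ and the outputs multiplied by $\sqrt M$. Collecting the snapshots as columns, we test
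$$\begin{cases}\mathcal H_0:\ \mathbf Z=\boldsymbol\Phi\mathbf G\mathbf T+\sigma_0\mathbf W,\\ \mathcal H_1:\ \mathbf Z=\boldsymbol\Phi(\sigma_x\mathbf H\mathbf X+\mathbf G\mathbf T)+\sigma_0\mathbf W.\end{cases} \tag{3}$$
Here $\mathbf X$ and $\mathbf W$ are independent standard matrices, and $\mathbf G\in\mathbb R^{N\times J}$, $\mathbf T\in\mathbb R^{J\times n}$ and $\sigma_0>0$ are unknown. We write $\mathbf Z=\mathbf Y+\mathbf D$, where $\mathbf D=\boldsymbol\Phi\mathbf G\mathbf T$ is the interference and $\mathbf Y$ is the clean output.

We consider three classes of interferers and attach two integers to each.

| Class | Restriction | $(a,b)$ |
|---|---|---|
| Oblivious | $(\mathbf G,\mathbf T)$ is independent of $(\mathbf X,\mathbf W)$ | $(J,J)$ |
| Repeater | $(\mathbf G,\mathbf T,\mathbf X)$ is independent of $\mathbf W$ | $(2J,J)$ |
| Omniscient | none | $(2J,2J)$ |

The first class includes every deterministic interference. The second includes multipath and jammers that retransmit the signal. All interferers may know $\boldsymbol\Phi$, $\mathbf H$, $\sigma_0$ and $\sigma_x$.

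Fix a class and the SNR $\theta=\sigma_x^2/\sigma_0^2>0$. The false-alarm probability $P_{FA}$ and the miss probability $P_M$ always denote suprema over $\sigma_0$ and over the interferers in the class, taken separately under each hypothesis. A detector may be randomized and may depend on $\mathbf H$, $\theta$ and $J$. Detection is *reliable* if $P_{FA}+P_M$ can be made to vanish as $n\to\infty$.

A design is *orthogonal* if $\boldsymbol\Phi\boldsymbol\Phi^T=\mathbf I_M$, which requires $M\le N$. If the noise is added before the samplers and is common to them, every design of full row rank reduces to an orthogonal one by whitening.

Put $\lambda_i=1+\theta\rho_i^2$, and let $\mu_1\ge\dots\ge\mu_M\ge1$ be the eigenvalues of $\mathbf I+\theta\boldsymbol\Phi\mathbf H\mathbf H^T\boldsymbol\Phi^T$. For orthogonal designs, the Poincaré separation theorem gives
$$\lambda_{N-M+i}\le\mu_i\le\lambda_i. \tag{4}$$

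## III. Compressive Subspace Detection in Unknown Interference

Throughout this section the design is orthogonal.

### A. Trimmed Compressive Detector

A *split* is a pair $(M_1,M_2)$ with $M_1+M_2=M$, $M_1>a$ and $M_2>b$. As in [1], the max-energy sampler has rows $\mathbf u_1,\dots,\mathbf u_{M_1}$, and the min-energy sampler has rows $\mathbf u_{N-M_2+1},\dots,\mathbf u_N$. Their outputs are $\mathbf Z_s$ and $\mathbf Z_o$. Define the index sets
$$\mathcal A=\{a+1,\dots,M_1\},\qquad \mathcal B=\{N-M_2+1,\dots,N-b\}.$$
In each sampler we discard the $J$ largest sample eigenvalues and retain
$$\xi_{a+i}=\ell_{J+i}(\mathbf Z_s),\quad 1\le i\le M_1-a,\qquad \xi_{N-M_2+j}=\ell_{J+j}(\mathbf Z_o),\quad 1\le j\le M_2-b.$$
The detector decides $\mathcal H_1$ when $\mathcal T(\xi)>\gamma$, where
$$\mathcal T(\xi)=\min_{\zeta>0}\Big[\sum_{i\in\mathcal A}d\big(\max\{\xi_i/\zeta,1\}\big)+\sum_{i\in\mathcal B}d\big(\min\{\xi_i/\zeta,1\}\big)\Big]. \tag{5}$$

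The minimum may be restricted to $\zeta\in[\min\xi,\max\xi]$, so $\mathcal T$ is continuous on positive vectors. It is scale invariant, nondecreasing in the $\mathcal A$-coordinates and nonincreasing in the $\mathcal B$-coordinates. It vanishes exactly when $\max_{\mathcal A}\xi_i\le\min_{\mathcal B}\xi_i$. The performance will be expressed through
$$E_{M_1}(r)=\min\Big\{\sum_{i\in\mathcal A\cup\mathcal B}d(\nu_i/\lambda_i):\ \nu>0,\ \mathcal T(\nu)\le r\Big\},\qquad r\ge0. \tag{6}$$
The objective has compact sublevel sets. Hence the minimum is attained and $E_{M_1}$ is lower semicontinuous.

The analysis rests on three propositions. The first eliminates the interference.

**Proposition 1.** *Let $n>J$. Under each hypothesis there is a matrix $\mathbf Y'$ with $n'\in\{n-J,n\}$ independent columns, distributed as those of $\mathbf Y$, such that for $*\in\{s,o\}$ and all $i\ge1$,*
$$\ell_{\kappa+i}(\mathbf Y'_*)\le\ell_{J+i}(\mathbf Z_*)\le\ell_i(\mathbf Y'_*).$$
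*Here $\kappa=b$ under $\mathcal H_0$ and $\kappa=a$ under $\mathcal H_1$.*

*Proof.* If $\kappa=2J$, take $\mathbf Y'=\mathbf Y$ and apply (1) in both directions.

In the remaining cases $\kappa=J$ and $\mathbf D$ is independent of $\mathbf Y$. Choose an orthogonal matrix $\mathbf O$, depending only on $\mathbf D$, such that $\mathbf D\mathbf O$ vanishes outside its first $J$ columns. Then $\mathbf Y\mathbf O$ has the law of $\mathbf Y$. Let $\mathbf Y'$ consist of its last $n-J$ columns. The matrix $\mathbf Z_*\mathbf O$ is $\mathbf Y'_*$ with $J$ columns appended. Appending columns cannot decrease any $\ell_i$, which gives the lower bound. The upper bound follows from (1). ∎

**Proposition 2.** *Let $m\le M<n'$. Let $\mathbf Y$ have $n'$ independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ columns in $\mathbb R^m$, where $\boldsymbol\Sigma$ has eigenvalues $s_1\ge\dots\ge s_m>0$. Then $\Delta=\sum_i d\big(\ell_i(\mathbf Y)/(n's_i)\big)$ satisfies*
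$$\mathbb E\,e^{(n'-M)\Delta}\le C\,(n')^{m(m+1)/4},$$
*with $C$ depending only on $M$.*

*Proof.* Let $\mathbf S=\boldsymbol\Sigma^{-1/2}\mathbf Y\mathbf Y^T\boldsymbol\Sigma^{-1/2}/n'$. The trace rearrangement inequality gives $\operatorname{tr}\mathbf S\ge\sum_i\ell_i(\mathbf Y)/(n's_i)$. Therefore
$$\Delta\le\Delta'=\tfrac12(\operatorname{tr}\mathbf S-m-\log\det\mathbf S).$$
The Wishart density of $\mathbf S$ [15] can be written as
$$\frac{e^{-n'\Delta'}(\det\mathbf S)^{-(m+1)/2}}{g(n')},\qquad g(x)=\Gamma_m(x/2)\,(2e/x)^{mx/2},$$
where $\Gamma_m$ is the multivariate gamma function. The same expression with $M$ in place of $n'$ also integrates to one. Thus $\mathbb E\,e^{(n'-M)\Delta'}=g(M)/g(n')$. By Stirling's formula, $g(x)$ is of order $x^{-m(m+1)/4}$. ∎

**Proposition 3.** *Let $\mathbf W$ be a standard $m\times n$ matrix and let $\mathbf D$ be deterministic.*

*(i) The vector $(\ell_i(\mathbf W+\mathbf D))_i$ stochastically dominates $(\ell_i(\mathbf W))_i$.*

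*(ii) Suppose $\operatorname{rank}\mathbf D\le J<\min(m,n)$, and let $\mathbf V$ be a standard $(m-J)\times(n-J)$ matrix. Then $(\ell_{J+i}(\mathbf W+\mathbf D))_i$ is stochastically dominated by $(\ell_i(\mathbf V))_i$. It converges in law to this vector for $\mathbf D=t\operatorname{diag}(\mathbf I_J,\mathbf 0)$ as $t\to\infty$.*

*Proof.* (i) We use the argument of [11]. By transposition we may assume $m\le n$. The density (2) is log-supermodular on the ordered cone. By the FKG inequality [16], any two increasing functions of the eigenvalues therefore have nonnegative covariance.

The likelihood ratio of the singular values $\mathbf v$ of $\mathbf W+\mathbf D$ with respect to those of $\mathbf W$ is
$$e^{-\|\mathbf D\|_F^2/2}\ \mathbb E\exp\operatorname{tr}\big(\mathbf D^T\mathbf O_1\operatorname{diag}(\mathbf v)\mathbf O_2\big),$$
where $\mathbf O_1,\mathbf O_2$ are independent Haar orthogonal matrices and $\operatorname{diag}(\mathbf v)$ is $m\times n$. This function is even and convex in each $v_i$, hence nondecreasing for $v_i\ge0$. Its covariance with any bounded increasing function is nonnegative, which proves (i).

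(ii) Rotate the rows so that $\mathbf D$ vanishes outside the first $J$ of them. Let $\mathbf P$ project onto the span of the first $J$ rows of $\mathbf Z=\mathbf W+\mathbf D$. The other rows are independent of $\mathbf P$, so $\mathbf Z(\mathbf I-\mathbf P)$ has nonzero singular values distributed as those of $\mathbf V$. Since $\mathbf Z\mathbf P$ has rank $J$, domination follows from (1).

For the limit, partition $\mathbf W$ after row $J$ and column $J$. Block elimination, by matrices that tend to the identity, reduces $\mathbf Z$ to
$$\operatorname{diag}\big(t\mathbf I+\mathbf W_{11},\ \mathbf W_{22}-\mathbf W_{21}(t\mathbf I+\mathbf W_{11})^{-1}\mathbf W_{12}\big).$$
The trailing singular values therefore converge to those of $\mathbf W_{22}$. ∎

We can now state the performance of the detector.

**Theorem 1.** *Fix a split, and let $n>M+J$ and $\gamma\ge0$. For each of the three classes, the detector (5) satisfies*
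$$P_{FA}\le C_M\,n^{M^2/2}e^{-(n-M-J)\gamma},\qquad P_M\le C_M\,n^{M^2/2}e^{-(n-M-J)E_{M_1}(\gamma)}, \tag{7}$$
*where $C_M\ge1$ depends only on $M$. For oblivious and repeater interference,*
$$P_{FA}=\mathbb P\{\mathcal T(\xi^\circ)>\gamma\},\qquad \xi^\circ_{a+i}=\ell_i(\mathbf V),\quad \xi^\circ_{N-M_2+j}=\ell_{J+j}(\mathbf W_o), \tag{8}$$
*where $\mathbf V$ and $\mathbf W_o$ are independent standard matrices of sizes $(M_1-J)\times(n-J)$ and $M_2\times n$.*

*Proof.* By scale invariance take $\sigma_0=1$. The matrices $\mathbf Y'_s$ and $\mathbf Y'_o$ of Proposition 1 are independent under both hypotheses. Let $\Delta_s$ and $\Delta_o$ be the corresponding quantities of Proposition 2. Markov's inequality gives
$$\mathbb P\{\Delta_s+\Delta_o\ge x\}\le C_M\,n^{M^2/2}e^{-(n-M-J)x},\qquad x\ge0. \tag{9}$$

Under $\mathcal H_0$, Proposition 1 gives $\xi_{a+i}\le\ell_i(\mathbf Y'_s)$ and $\xi_{N-M_2+j}\ge\ell_{b+j}(\mathbf Y'_o)$. Choosing $\zeta=n'$ in (5), we obtain $\mathcal T(\xi)\le\Delta_s+\Delta_o$. The first bound in (7) follows from (9).

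Under $\mathcal H_1$, put $\nu_{a+i}=\ell_{a+i}(\mathbf Y'_s)/n'$ and $\nu_{N-M_2+j}=\ell_j(\mathbf Y'_o)/n'$. Proposition 1 and monotonicity give $\mathcal T(\xi)\ge\mathcal T(\nu)$. A miss thus implies $\mathcal T(\nu)\le\gamma$, and hence
$$\Delta_s+\Delta_o\ge\sum_{i\in\mathcal A\cup\mathcal B}d(\nu_i/\lambda_i)\ge E_{M_1}(\gamma).$$
The second bound in (7) follows from (9).

For (8), condition on $\mathbf D$, which is independent of the noise. The two samplers are then independent. Proposition 3(ii) for $\mathbf Z_s$ and Proposition 3(i) for $\mathbf Z_o$ bound $P_{FA}$ above by (8). For the reverse inequality, place increasingly strong interference of rank $J$ in $\mathbf Z_s$ and none in $\mathbf Z_o$. Then $\xi$ converges in law to $\xi^\circ$, and the set $\{\mathcal T>\gamma\}$ is open. ∎

**Remark 1:** The detector uses neither $\theta$ nor the values $\rho_i$. For the first two classes its threshold can be calibrated exactly from (8). When $M_1=a+1$ and $M_2=b+1$, it thresholds the ratio $\ell_{J+1}(\mathbf Z_s)/\ell_{J+1}(\mathbf Z_o)$. For $J=0$ this is the two-device energy ratio of [1]. ∎

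### B. Optimality of the Design and the Detector

We now show that the interferer can make $a$ strong modes and $b$ weak modes useless to every detector. Rotate the outputs so that, under $\mathcal H_1$ with $\sigma_0=1$, the rows of $\mathbf Y$ are independent with variances $\mu_i$. For $\zeta\ge1$ let
$$\mathcal I(\zeta)=\{i>a:\mu_i>\zeta\}\cup\{i\le M-b:\mu_i<\zeta\}.$$

**Proposition 4.** *For each class and each $\zeta\ge1$, there are an interferer under $\mathcal H_0$ with $\sigma_0^2=\zeta$ and an interferer under $\mathcal H_1$ with $\sigma_0^2=1$ that have the following effect. Under both hypotheses the entries of $\mathbf Z$ are independent centered Gaussian variables. A row $i\in\mathcal I(\zeta)$ has variance $\zeta$ under $\mathcal H_0$ and $\mu_i$ under $\mathcal H_1$. Every other row has the same variance under both hypotheses.*

*Proof.* Since $\boldsymbol\Phi$ has full row rank, $\mathbf D$ can be any matrix of rank at most $J$. Call row $i$ *strong* if $i\le a$ and $\mu_i>\zeta$. Call it *weak* if $i>M-b$ and $\mu_i<\zeta$. A row outside $\mathcal I(\zeta)$ is strong, weak, or has $\mu_i=\zeta$. It suffices to equalize the strong and weak rows.

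*Oblivious class.* Under $\mathcal H_0$, add independent white Gaussian interference of variance $\mu_i-\zeta$ to each strong row. Under $\mathcal H_1$, add variance $\zeta-\mu_i$ to each weak row. Each operation has rank at most $J$.

For the other classes we use an identity. If $p\ge c\ge q\ge0$, some planar rotation $\mathbf R$ satisfies
$$\operatorname{rank}\big(c\mathbf R-\operatorname{diag}(p,q)\big)\le1. \tag{10}$$
This is trivial for $c=0$. For $c>0$ and rotation angle $\varphi$, the determinant is $c^2-c(p+q)\cos\varphi+pq$. It vanishes for some $\varphi$ because $(c-p)(c-q)\le0$.

Consequently, a rank-one addition turns two independent white Gaussian rows with standard deviations $(p,q)$ into two independent such rows with standard deviations $(c,c)$. If $q=0$, the interferer draws the missing standard row itself. Multiplying (10) by $\mathbf R^T$ shows that the reverse change is also possible. An unpaired row can be rescaled, or raised by independent interference, with a rank-one addition.

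*Repeater class.* Under $\mathcal H_0$, raise $J$ of the strong rows as before, or all of them if there are fewer. At most $J$ strong rows and at most $J$ weak rows remain. Under $\mathcal H_1$, pair them as far as possible and apply (10) to their signal components, with
$$p=\sqrt{\mu_i-1},\qquad c=\sqrt{\zeta-1},\qquad q=\sqrt{\mu_j-1}.$$
Treat unpaired rows singly. This brings all these rows to variance $\zeta$, has rank at most $J$, and does not use the noise.

*Omniscient class.* Divide the strong and weak rows into two groups, each with at most $J$ rows of either kind. Apply (10) to whole rows, noise included. Under $\mathcal H_1$, bring the first group to variance $\zeta$. Under $\mathcal H_0$, bring the second group to the variances $\mu_i$. ∎

The next theorem holds for every number of snapshots. In it, the $\chi_i$ are independent chi-squared variables with $n$ degrees of freedom.

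**Theorem 2.** *Consider any orthogonal design and any detector.*

*(i) If $M\le a+b+1$ or $\rho_{a+1}=\rho_{N-b}$, then $P_{FA}+P_M\ge1$.*

*(ii) If $P_{FA}\le\alpha\in(0,1)$, then either $P_M\ge1-\alpha$, or there are a split and weights $w_i$, nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$, such that*
$$\mathbb P\Big\{\sum_{\mathcal A\cup\mathcal B}w_i\chi_i>0\Big\}=\alpha,\qquad P_M\ge\mathbb P\Big\{\sum_{\mathcal A\cup\mathcal B}w_i\lambda_i\chi_i\le0\Big\}. \tag{11}$$

*Proof.* If $\mathcal I(\zeta)$ is empty for some $\zeta\ge1$, the two laws in Proposition 4 coincide and $P_{FA}+P_M\ge1$. This happens in the following cases:

- If $M\le a$, take $\zeta=1$.
- If $a<M\le a+b+1$, take $\zeta=\mu_{a+1}$.
- If $M\ge a+b+2$ and $\mu_{a+1}=\mu_{M-b}$, take their common value.

By (4), $\lambda_{N-b}\le\mu_{M-b}\le\mu_{a+1}\le\lambda_{a+1}$ whenever $M\ge a+b+2$. So $\rho_{a+1}=\rho_{N-b}$ leads to the third case. This proves (i).

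For (ii) we may now assume that $M\ge a+b+2$ and $\mu_{M-b}<\mu_{a+1}$. For $\zeta$ strictly between these values, $\mathcal I(\zeta)$ consists of the indices $a<i\le M-b$ with $\mu_i\ne\zeta$. The likelihood ratio of the pair in Proposition 4 is then increasing in
$$\sum_{i=a+1}^{M-b}w_i\|\mathbf z_i\|^2,\qquad w_i=\frac1\zeta-\frac1{\mu_i},$$
where $\mathbf z_i$ is the $i$-th row of $\mathbf Z$.

The probability $\mathbb P\{\sum w_i\chi_i>0\}$ is continuous in $\zeta$. It equals $1$ at $\zeta=\mu_{M-b}$ and $0$ at $\zeta=\mu_{a+1}$. Choose $\zeta$ so that it equals $\alpha$. The Neyman–Pearson lemma gives
$$P_M\ge\mathbb P\Big\{\sum w_i\mu_i\chi_i\le0\Big\}.$$

Let $M_1$ be the number of $\mu_i$ that exceed $\zeta$. Then $a<M_1<M-b$, so $M_1$ defines a split. By (4), $w_i\mu_i\le w_i\lambda_i$ for $i\le M_1$, and $w_i\mu_i\le w_i\lambda_{N-M+i}$ for $i>M_1$. Relabeling the latter indices as $N-M+i$ gives (11). ∎

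The bound (11) is the performance of a weighted energy detector that measures the modes in $\mathcal A\cup\mathcal B$ without interference. The trimmed detector attains its exponents.

**Theorem 3.** *Let $a+b+2\le M\le N$, $\alpha\in(0,1)$ and $r\ge0$. Let $P_M^*(n)$ be the infimum of $P_M$ over all orthogonal designs and all detectors with $P_{FA}\le\alpha e^{-nr}$. For each of the three classes,*
$$\lim_{n\to\infty}-\frac1n\log P_M^*(n)=\max_{a<M_1<M-b}E_{M_1}(r). \tag{12}$$
*The detector (5) with a maximizing split attains this exponent.*

*Proof.* For achievability, take
$$\gamma_n=\frac{nr+\log(C_Mn^{M^2/2}/\alpha)}{n-M-J}.$$
By (7), the false-alarm constraint holds. Since $\gamma_n\to r$ and $E_{M_1}$ is lower semicontinuous, (7) gives a miss exponent of at least $E_{M_1}(r)$.

For the converse, apply Theorem 2(ii) at level $\alpha e^{-nr}$. Its first alternative keeps $P_M$ above $1-\alpha$. There are finitely many splits, so it suffices to bound the right side of (11) for one split, uniformly in the weights.

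Let $\mathbb P_\nu$ be the law of $(\nu_i\chi_i)_i$, and let $A=\{y:\sum w_iy_i\le0\}$. Then $\mathbb P_{\zeta\mathbf 1}(A^c)=\alpha e^{-nr}$ for every $\zeta>0$.

Fix $\nu$ with $\mathcal T(\nu)<r$, or with $\mathcal T(\nu)=0$ if $r=0$. Let $\zeta$ attain the minimum in (5). Put $\nu_i'=\max(\nu_i,\zeta)$ on $\mathcal A$ and $\nu'_i=\min(\nu_i,\zeta)$ on $\mathcal B$. Then $\sum d(\nu_i'/\zeta)=\mathcal T(\nu)$. The signs of the weights give $\mathbb P_\nu(A)\ge\mathbb P_{\nu'}(A)$.

If $r=0$, then $\nu'=\zeta\mathbf 1$ and $\mathbb P_{\nu'}(A)=1-\alpha$. If $r>0$, the law of large numbers for the log-likelihood ratio gives, for small $\varepsilon>0$,
$$\mathbb P_{\nu'}(A^c)\le o(1)+e^{n(\mathcal T(\nu)+\varepsilon)}\alpha e^{-nr}\to0.$$
In both cases $\mathbb P_\nu(A)\ge1-\alpha-o(1)$. A second change of measure gives, for every $\varepsilon>0$,
$$\mathbb P_\lambda(A)\ge\big(1-\alpha-o(1)\big)\exp\Big(-n\sum d(\nu_i/\lambda_i)-n\varepsilon\Big).$$
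None of the $o(1)$ terms depends on the weights.

For $r=0$, minimizing over $\nu$ completes the proof. For $r>0$, take a minimizer $\nu$ in (6) and its optimal $\zeta$ in (5). Each summand in (5) is convex in its coordinate and vanishes at $\zeta$. Therefore
$$\mathcal T\big((1-\varepsilon)\nu+\varepsilon\zeta\mathbf 1\big)\le(1-\varepsilon)r<r.$$
Apply the preceding bound to this vector and let $\varepsilon\to0$. ∎

**Corollary 1.** *Let $M\le N$. Reliable detection with an orthogonal design is possible if and only if*
$$M\ge a+b+2\quad\text{and}\quad\rho_{a+1}>\rho_{N-b}.$$
*When the second condition holds, the minimum numbers of devices for the three classes are $2J+2$, $3J+2$ and $4J+2$.*

*Proof.* Necessity is Theorem 2(i). Conversely, take any split. Since $\lambda_{a+1}>\lambda_{N-b}$, we have $\mathcal T(\lambda)>0$. For $0<\gamma<\mathcal T(\lambda)$ we have $E_{M_1}(\gamma)>0$, and both bounds in (7) vanish. ∎

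**Remark 2:** The right side of (12) is also what Theorem 3 gives for $J=0$, with $M-a-b$ devices and the spectrum $\rho_{a+1},\dots,\rho_{N-b}$. In this sense the interference removes exactly $a$ strong modes, $b$ weak modes and $a+b$ devices. With the minimum number of devices,
$$E_{a+1}(0)=\log\frac{\lambda_{a+1}+\lambda_{N-b}}{2\sqrt{\lambda_{a+1}\lambda_{N-b}}}.$$ ∎

**Remark 3:** The oblivious interferers used in Theorems 2 and 3 are Gaussian, and their variance per dimension is at most $\theta\rho_1^2$. Restricting the interference to the strength of the signal therefore improves neither the number of devices nor the exponents. ∎

### C. Special Case of Few Snapshots and High SNR

The bound (11) uses all $n$ snapshots. For fixed $n$, however, an oblivious interferer also costs $J$ snapshots.

**Theorem 4.** *Consider oblivious interference with $J<K<N-J$, $2J+2\le M\le N$ and $n>J$. Put*
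$$k=\min(K,M-J-1),\qquad\delta=\tfrac12(k-J)(n-J).$$
*Let $P_M^*$ be the infimum of $P_M$ over orthogonal designs and detectors with $P_{FA}\le\alpha\in(0,1)$. There are constants $c,C>0$, independent of $\theta$, such that*
$$c\,\theta^{-\delta}\le P_M^*\le C\,\theta^{-\delta}\qquad\text{for all }\theta\ge1.$$

*Proof.* For the upper bound, use the $k$ strongest modes for $\mathbf Z_s$ and the $J+1$ weakest modes for $\mathbf Z_o$. The latter contain no signal. Ignore any other devices, and decide $\mathcal H_1$ when $\ell_{J+1}(\mathbf Z_s)>\gamma\,\ell_{J+1}(\mathbf Z_o)$. By Proposition 3,
$$P_{FA}\le\mathbb P\{\ell_1(\mathbf V)>\gamma\,\ell_{J+1}(\mathbf W_o)\}.$$
Since $\ell_{J+1}(\mathbf W_o)>0$ almost surely, this is at most $\alpha$ for some finite $\gamma$.

Under $\mathcal H_1$ take $\sigma_0=1$, and write $\mathbf Y_s=\sqrt{\lambda_k}\,\mathbf W'+\mathbf Y''$ with $\mathbf W'$ standard and independent of $\mathbf Y''$. By (1), $\ell_{J+1}(\mathbf Z_o)\le\ell_1(\mathbf W_o)$. Apply Proposition 3(i) conditionally on $\mathbf D$, $\mathbf Y''$ and $\mathbf W_o$ to obtain
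$$P_M\le\mathbb P\{\lambda_k\,\ell_{J+1}(\mathbf W')\le\gamma\,\ell_1(\mathbf W_o)\}.$$

Let $m=\min(k,n)$ and $m'=\max(k,n)$. In (2), bound $\ell_i-\ell_j$ by $\ell_i$, and integrate the variables with $i>J$ over $[0,x]$. The resulting power of $x$ is
$$\sum_{i=J+1}^m\Big(\frac{m'-m+1}2+m-i\Big)=\delta.$$
Thus $\mathbb P\{\ell_{J+1}(\mathbf W')\le x\}\le C'x^\delta$. The upper bound follows because $\ell_1(\mathbf W_o)$ has finite moments and $\lambda_k\ge\theta\rho_k^2$ with $\rho_k>0$.

For the lower bound, take any orthogonal design, rotate the outputs as in Section III-B, and put $\zeta=\mu_{M-J}$. We have $\mu_i\ge\zeta$ for $i\le k$. We also have $\mu_i=\zeta$ for $k<i\le M-J$: either $k=M-J-1$, or $k=K$ and all these eigenvalues equal one. Under $\mathcal H_1$, with $\sigma_0=1$, let the interferer raise the last $J$ rows to variance $\zeta$.

Under $\mathcal H_0$, take $\sigma_0^2=\zeta$. Let $\mathbf B$ be a $k\times n$ matrix whose entries in the first $J$ rows and the first $J$ columns are i.i.d. $\mathcal N(0,1)$. Complete it to rank $J$ by setting
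$$\mathbf B_{22}=\mathbf B_{21}\mathbf B_{11}^{-1}\mathbf B_{12}.$$
Add $\operatorname{diag}(\sqrt{\mu_i-\zeta})\,\mathbf B$ to the first $k$ rows. This interference is oblivious.

Call the $2\delta$ entries in the positions of $\mathbf B_{22}$ the *corner*. The entries of $\mathbf Z$ outside the corner have the same joint law under both hypotheses. Given those entries, the corner has density at most $(2\pi\zeta)^{-\delta}$ under $\mathcal H_0$, because it contains independent noise of variance $\zeta$. Under $\mathcal H_1$ its density is at least $(2\pi\mu_1)^{-\delta}e^{-R^2/2}$ on the set
$$\mathcal C=\Big\{\sum_{\text{corner}}Z_{ij}^2/\mu_i\le R^2\Big\}.$$

Under $\mathcal H_0$, the square root of this sum is at most $\|\mathbf B_{22}\|_F+\|\mathbf W_{22}\|_F$. We can therefore choose $R$, independently of $\theta$ and $\boldsymbol\Phi$, so that $\mathcal C$ has null probability at least $(1+\alpha)/2$. The event that $\mathcal C$ occurs and the detector accepts $\mathcal H_0$ then has null probability at least $(1-\alpha)/2$. Comparing densities,
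$$P_M\ge\frac{1-\alpha}2\,e^{-R^2/2}(\zeta/\mu_1)^\delta\ge\frac{1-\alpha}2\,e^{-R^2/2}(1+\theta\rho_1^2)^{-\delta}.$$ ∎

**Remark 4:** The condition $n>J$ is necessary. For $n\le J$, the interferer can reproduce the whole signal under $\mathcal H_0$. ∎

## IV. Compressive Detection with Correlated Measurements or Known Noise Variance

In [1] each device has its own noise, and the rows of $\boldsymbol\Phi$ may coincide. The difference of two identical devices then contains neither signal nor interference. This gives a noise reference that the interferer cannot reach.

**Proposition 5.** *Allow arbitrary unit-norm rows in (3). For each class, some design permits reliable detection if and only if $K\ge a+1$ and $M\ge a+2$. If $\sigma_0$ is known, the conditions are $K\ge a+1$ and $M\ge a+1$.*

*Proof.* Suppose first that $\operatorname{rank}(\boldsymbol\Phi\mathbf H)\le a$. Then $\mathcal I(1)$ is empty and there are no weak rows. The construction of Proposition 4 with $\zeta=1$ acts only within the range of $\boldsymbol\Phi\mathbf H$, so it is realizable even if $\boldsymbol\Phi$ is rank deficient. It makes the two laws identical and uses the same noise variance under both hypotheses. This proves that $K\ge a+1$ and $M\ge a+1$ are necessary in both cases.

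If $\sigma_0$ is unknown and $M=a+1$, the only remaining possibility is that $\boldsymbol\Phi$ has full row rank. Proposition 4 then applies, and $\mathcal I(\mu_M)$ is empty.

For sufficiency, let $\mathbf Z_s$ be the output of the rows $\mathbf u_1,\dots,\mathbf u_{a+1}$. By Proposition 1 and the law of large numbers, $\ell_{J+1}(\mathbf Z_s)/(n\sigma_0^2)$ is at most $1+o(1)$ under $\mathcal H_0$ and at least $\lambda_{a+1}-o(1)$ under $\mathcal H_1$. Both bounds hold in probability, uniformly over the interferers. Since $\lambda_{a+1}>1$, the threshold $(1+\lambda_{a+1})/2$ gives reliable detection.

If $\sigma_0$ is unknown, duplicate one row. The difference of the two copies is white noise of variance $2\sigma_0^2$, which gives a consistent estimate of $\sigma_0^2$. ∎

**Remark 5:** For $K<N$, the Fully-Correlated design of [1] has $\operatorname{rank}(\boldsymbol\Phi\mathbf H)=1$. By the proof above, it is useless against every class with $J\ge1$, however many devices it has. The gain from duplication also requires independent device noise. With common noise, Corollary 1 applies. ∎

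## V. Numerical Results

We evaluate (12) at $r=0$ for $M=16$ and $J=2$. We assume $K\ge16$, $N-K\ge16$, $\rho_1=\dots=\rho_K$ and $\theta\rho_1^2=1$. With $m_1=M_1-a$ and $m=M-a-b$, minimizing (6) gives
$$E_{M_1}(0)=\frac12\Big[m_1\log2+m\log\Big(1-\frac{m_1}{2m}\Big)\Big].$$
The table lists the best split and its exponent, computed from this formula. It also lists the minimum numbers of devices from Corollary 1 and Proposition 5.

| Interference | Best $(M_1,M_2)$ | Exponent (nats per snapshot) | Minimum $M$, orthogonal | Minimum $M$, duplication allowed | Minimum $M$, known $\sigma_0$ |
|---|---|---|---|---|---|
| None | (9, 7) | 0.477 | 2 | 2 | 1 |
| Oblivious | (9, 7) | 0.357 | 6 | 4 | 3 |
| Repeater | (10, 6) | 0.296 | 8 | 6 | 5 |
| Omniscient | (8, 8) | 0.236 | 10 | 6 | 5 |

For comparison, the untrimmed energy ratio has $P_{FA}=1$ at every finite threshold once $J\ge1$, since a strong interferer along $\mathbf u_1$ makes that ratio arbitrarily large.

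## VI. Conclusion

We studied compressive detection of a Gaussian subspace signal when both the noise variance and a low-dimensional interference subspace are unknown. For fixed orthogonal designs and three classes of interferers, we found the exact condition for reliable detection and the optimal trade-off between the worst-case error exponents. Trimming the eigenvalues of the max-energy and min-energy samplers attains this trade-off. For oblivious interference we also found the optimal high-SNR decay, under the dimension conditions of Theorem 4. We have not determined the exact minimax detector for finite $n$, nor the optimal exponents for non-orthogonal or time-varying designs.
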